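\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Qb}{\bar{\mathbf{Q}}}
\newcommand{\Qt}{\tilde{\mathbf{Q}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\hSig}{\hat{\bm{\Sigma}}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\hmu}{\hat{\bm{\mu}}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
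\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nt}[1]{\langle #1\rangle}
\newcommand{\eqv}{\leftrightarrow}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Rank-One Splitting and an Elementary Asymptotic Analysis of the
Parameterized LDA Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error rate of Linear Discriminant Analysis (LDA) depends on the training
data through an inverse sample covariance matrix. Niyazi, Kammoun, Dahrouj,
Alouini, and Al-Naffouri found a deterministic equivalent of this error rate
for a parameterized LDA classifier, with Gaussian classes of distinct
covariances and with dimensionality comparable to the sample size. Their proof
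imports several theorems of random matrix theory. This paper gives a short
proof which imports none. One independent Gaussian vector is split off from the
data matrix and regressed on what remains. The normal equations then give the
relations for both single and double inverses, directly on the observed sample.
The only probabilistic estimates are tail bounds for linear and quadratic forms
of a Gaussian vector. The theorem is obtained under its original assumptions,
with an almost-sure error of order $n^{-1/2}\log n$. The consistency of the
associated error estimator follows from the same two relations.
\end{abstract}

\section{Introduction}

Linear Discriminant Analysis (LDA) separates two classes along the direction
obtained by applying the inverse pooled sample covariance to the difference of
the sample means. When the dimensionality $p$ is comparable to the sample size
$n$, this direction is noisy. The authors of \cite{niyazi} reduce the noise by
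interpolating, with a scalar $\alpha$, between LDA and the nearest centroid
classifier. Their main theorem \cite[Theorem~2]{niyazi} gives a deterministic
equivalent (DE) of the probability of misclassification of this $\alpha$-LDA
classifier. A companion result \cite[Theorem~3]{niyazi} gives a consistent
estimator of it, called a G-estimator.

The difficulty lies in bilinear forms of $\hSig^{-1}$ and
$\hSig^{-1}\Sig_i\hSig^{-1}$, because the pooled covariance $\hSig$ is not a
Wishart matrix when the class covariances $\Sig_0,\Sig_1$ differ. The proof in
\cite{niyazi} regularizes $\hSig$ and quotes the single and double resolvent
equivalents of \cite{bgc}. These rest on Gaussian integration by parts,
variance bounds, and the stability of a system of Stieltjes transforms. The
regularization is then removed by an interchange of limits, using the
eigenvalue bound of \cite{ka}, and the limiting equations are solved with the
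theory of standard interference functions \cite{yates}. Other routes to such
equivalents are available. The authors of \cite{lc} combine the removal of one
sample at a time with concentration of measure. The 2026 version of
\cite{louart} uses leave-one-out identities under weak moment assumptions and
reaches double resolvents by a matrix deformation and Cauchy's formula. For a
common covariance, the authors of \cite{sd} treat double resolvents by an
averaging bound for dependent leave-one-out terms. These three works go well
beyond Gaussian data, but keep the spectral parameter away from zero. The
unregularized pooled inverse is studied in \cite{yang} by means of a local law.

This paper shows that, under the assumptions of \cite{niyazi}, one
least-squares calculation replaces these tools. Given a test vector, we write
the data matrix as $\X=\Y+\bzeta\g^T$, where $\bzeta$ is deterministic and
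adapted to the test vector, and $\g$ is Gaussian and independent of $\Y$. The
bilinear form of interest then reduces to a few linear and quadratic forms in
$\g$. No sum over the samples has to be controlled and no expected inverse is
computed, so there is no separate step proving that the inverse concentrates.
There is also no regularization, and hence no limit to interchange or
derivative to justify.

The closest antecedent of this splitting that we know of is the decomposition
of a Gaussian design along a direction of interest in \cite[Eq.~(1.14)]{bz},
where it is combined with Stein's formula to de-bias regression estimators. It
is also related to the leave-one-predictor-out method of \cite{ek} and to the
classical regression proof for the diagonal of an inverse Wishart matrix. Here
the splitting is applied to one class only. It removes only half of the
variance in the chosen direction, so that $\Y$ is a matrix of the same kind as
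$\X$. The limiting formulas are those of \cite{niyazi,bgc}, and the scalar form
of the fixed point equation that we use appears in \cite{yang}.

In summary, this paper provides
\begin{itemize}
\item A single regression lemma which yields the relations for both single and
double inverses
\item A self-contained proof of the DE theorem of \cite{niyazi}, including the
convergence of its fixed point iteration, with an explicit almost-sure rate
\item A proof of the G-estimator theorem and of both common covariance
corollaries from the same lemma
\end{itemize}

Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean or spectral
norm, $\preceq$ is the positive semidefinite order, and $\Phi$ is the standard
Gaussian distribution function. We put $N=n-2$ and $\nt{\A}=\frac1N\tr\A$. An
event is \textit{overwhelming} if its complement has probability $O(n^{-k})$
for every $k$. A quantity is \textit{bounded} if its norm is at most a constant
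on an overwhelming event. For scalars and vectors, $x\approx y$ means that
$(x-y)\sqrt n/\log n$ is bounded. By the Borel--Cantelli lemma, this implies
$x-y=O(n^{-1/2}\log n)$ almost surely. For $p\times p$ matrices, $\A\eqv\B$
means that $\z^T\A\bv\approx\z^T\B\bv$ for all deterministic unit vectors
$\z,\bv$, with constants that do not depend on $\z,\bv$. Such relations can be
added, multiplied by bounded deterministic matrices, and multiplied by bounded
random scalars. They imply $\nt{\A}\approx\nt{\B}$, by a union bound over the
diagonal entries. By conditioning, they extend to bounded random $(\z,\bv)$
independent of $(\A,\B)$.

\section{Rank-One Splitting Procedure}

\subsection{Data Model}

Consider $n=n_0+n_1$ independent training points, of which $n_i$ come from
class $i$ with distribution $\mathcal N(\bmu_i,\Sig_i)$ on $\mathbb R^p$,
$i=0,1$. Let $\bmu=\bmu_1-\bmu_0$. We work with $n$ large, in the growth regime
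of \cite{niyazi}:
\begin{itemize}
\item[(a)] $0<\liminf p/n\le\limsup p/n<1$
\item[(b)] $n_i/n$ converges to a limit in $(0,1)$
\item[(c)] $\|\bmu\|$ is bounded
\item[(d)] $\Sig_i\preceq b\I$ for a constant $b$
\item[(e)] $\Sig_i\succeq a\I$ for a constant $a>0$.
\end{itemize}
Let $\hmu_i$ and $\hSig_i$ be the sample mean and unbiased sample covariance of
class $i$, and define
\[
c_i=\frac{n_i-1}{N},\quad \tau=\frac1{1-p/N},\quad \hmu=\hmu_1-\hmu_0,\quad
\hSig=c_0\hSig_0+c_1\hSig_1,\quad \Q=\hSig^{-1}.
\]
Multiply the data matrix of each class on the right by an orthogonal matrix
whose first column is constant. This gives the classical representation
\[
\bS_i:=c_i\hSig_i=\X\E_i\X^T,\qquad \hSig=\bS_0+\bS_1=\X\X^T .
\]
Here $\X\in\mathbb R^{p\times N}$ is independent of $(\hmu_0,\hmu_1)$ and has
independent columns. Of these, $n_i-1$ belong to class $i$ and are distributed
as $\mathcal N(\mathbf 0,\Sig_i/N)$, and $\E_i$ is the diagonal $0$--$1$ matrix
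selecting them.

We use two standard estimates.

\head{Lemma 1} \textit{Let $\g\sim\mathcal N(\mathbf 0,\mathbf C/N)$ have
dimension at most $N$, with $\mathbf C$ deterministic and bounded. If $\y$ and
$\A$ are bounded and independent of $\g$, then $\y^T\g\approx0$ and
$\g^T\A\g\approx\nt{\mathbf C\A}$. In particular, $\g$ is bounded.}

\head{Lemma 2} \textit{Under (a), (d), and (e), the matrices $\X$ and
$(\X\X^T)^{-1}$ are bounded.}

\head{Proof:} See Appendix \ref{app:gauss} for both lemmas.

\subsection{Regression of the Split Vector}

Define the random scalars $u_i=c_i-\nt{\bS_i\Q}$. Since $\bS_0\Q+\bS_1\Q=\I$,
they satisfy $u_0+u_1=1/\tau$ exactly. The next lemma is the core of the proof.

\head{Lemma 3} \textit{Let $i\in\{0,1\}$, and let $\B$ be any of $\Sig_0$,
$\Sig_1$, $\bS_{1-i}$. Then}
\begin{align}
\bS_i\Q&\eqv u_i\Sig_i\Q,\label{one}\\
\bS_i\Q\B\Q&\eqv u_i\Sig_i\Q\B\Q-\nt{\bS_i\Q\B\Q}\,\Sig_i\Q.\label{two}
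\end{align}

\head{Proof:} Fix test vectors $\z,\bv$. Rescale $\z$ so that
$\z^T\Sig_i\z=1/2$, and put $\bzeta=\Sig_i\z$. By the Cauchy--Schwarz
inequality, $\bzeta\bzeta^T\preceq\Sig_i/2$. The claims concern only the
distribution of $\X$, so we may take
\[
\X=\Y+\bzeta\g^T,\qquad \g\sim\mathcal N(\mathbf 0,\E_i/N),
\]
where $\Y$ is independent of $\g$ and is generated like $\X$, with
$\Sig_i-\bzeta\bzeta^T$ in place of $\Sig_i$. The columns of class $1-i$ are
the same in $\X$ and $\Y$, so $\B$ is a function of $\Y$.

Regress $\g$ on the rows of $\Y$:
\[
\bG=(\Y\Y^T)^{-1},\qquad \bbeta=\bG\Y\g,\qquad \br=\g-\Y^T\bbeta,\qquad
\Y\br=\mathbf 0 .
\]
All of these quantities are bounded, because Lemma 2 applies to $\Y$ with $a/2$
in place of $a$. Multiplying $\X^T\bbeta=(1+\bzeta^T\bbeta)\g-\br$ by $\Q\X$
gives
\begin{equation}
\bbeta=(1+\bzeta^T\bbeta)\,\Q\X\g-(\g^T\br)\,\Q\bzeta.\label{id1}
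\end{equation}
Multiplying $\X\X^T-\Y\Y^T=\bzeta\g^T\X^T+\Y\g\bzeta^T$ by $\bG$ on the left
and by $\Q$ on the right gives
\begin{equation}
\Q=\bG-\bG\bzeta\,(\Q\X\g)^T-\bbeta\,\bzeta^T\Q.\label{id2}
\end{equation}
By Lemma 1, $\bbeta^T\y\approx0$ for every bounded function $\y$ of $\Y$, and
\[
\g^T\br\approx\nt{\E_i(\I-\Y^T\bG\Y)}\approx u_i,\qquad
\bbeta^T\B\bbeta\approx\nt{\E_i\Y^T\bG\B\bG\Y}\approx\nt{\bS_i\Q\B\Q}.
\]
The last step in each chain replaces $(\Y,\bG)$ by $(\X,\Q)$. This costs
$O(1/N)$, since $\X-\Y$ and $\Q-\bG$ are bounded and have rank at most two. In
particular, \eqref{id1} becomes $\Q\X\g\approx u_i\Q\bzeta+\bbeta$.

Next, let $\bh=\g-\E_i\X^T\z\sim\mathcal N(\mathbf 0,\E_i/(2N))$. This vector
is jointly Gaussian with $\X$. For a column $\x_k$ of class $i$ we have
$\mathbb E[\x_kh_k]=(\bzeta-\Sig_i\z)/N=\mathbf 0$, and all other covariances
between $\X$ and $\bh$ vanish trivially. Thus $\bh$ is independent of $\X$. For
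every bounded function $\y$ of $\X$, Lemma 1 therefore gives
\[
\z^T\bS_i\Q\y=(\g-\bh)^T\X^T\Q\y\approx(\Q\X\g)^T\y
\approx u_i\,\z^T\Sig_i\Q\y+\bbeta^T\y.
\]
The choice $\y=\bv$ proves \eqref{one}. The choice $\y=\B\Q\bv$ proves
\eqref{two}, because by \eqref{id2},
\begin{align*}
\bbeta^T\B\Q\bv&=\underbrace{\bbeta^T\B\bG\bv}_{\approx\,0}
-\underbrace{\bbeta^T\B\bG\bzeta}_{\approx\,0}\,(\Q\X\g)^T\bv
-(\bbeta^T\B\bbeta)\,\bzeta^T\Q\bv\\
&\approx-\nt{\bS_i\Q\B\Q}\,\z^T\Sig_i\Q\bv.\tag*{$\blacksquare$}
\end{align*}

Summed over $i$, relation \eqref{one} is an unregularized counterpart of the
loop equation that \cite[Lemma~11]{bgc} proves in expectation. Because Lemma 3
holds for the sample itself, the remaining analysis of $\Q$ is linear algebra.

\section{Asymptotic Analysis of the $\alpha$-LDA Classifier}

Let $\rho=\hmu^T\Q\hmu/\hmu^T\hmu$ and $\alpha\in\mathbb R$. Scaling the
component of $\Q\hmu$ orthogonal to $\hmu$ by $\alpha$ produces the weight
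vector
\[
\w=(1-\alpha)\rho\hmu+\alpha\Q\hmu .
\]
The $\alpha$-LDA classifier assigns a test point $\x$ to class $1$ when
$\w^T(\x-\frac{\hmu_0+\hmu_1}2)>0$. With class priors $\pi_0,\pi_1$, its
probability of misclassification given the training set is
\begin{equation}
\varepsilon=\pi_0\Phi\Big(\frac{m_0}{\sigma_0}\Big)
+\pi_1\Phi\Big(-\frac{m_1}{\sigma_1}\Big),\qquad
m_i=\w^T\Big(\bmu_i-\frac{\hmu_0+\hmu_1}2\Big),\qquad
\sigma_i^2=\w^T\Sig_i\w.\label{err}
\end{equation}

\subsection{Deterministic Equivalent of the Error Rate}

Let $(\delta_0,\delta_1)$ be the positive fixed point of the map
\begin{equation}
f_i(d_0,d_1)=\Big\langle\Sig_i\Big(\frac{c_0\Sig_0}{1+d_0}
+\frac{c_1\Sig_1}{1+d_1}\Big)^{-1}\Big\rangle,\qquad i=0,1.\label{fp}
\end{equation}
With all indices in $\{0,1\}$, define
\begin{gather*}
\bar u_i=\frac{c_i}{1+\delta_i},\qquad
\omega_i=\frac{c_i}{(1+\delta_i)^2},\qquad
\Qb=(\bar u_0\Sig_0+\bar u_1\Sig_1)^{-1},\\
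M_{ij}=\omega_i\nt{\Sig_i\Qb\Sig_j\Qb},\qquad \R=(\I_2-\M)^{-1}\M,\qquad
\Qt_i=\Qb(\Sig_i+R_{0i}\Sig_0+R_{1i}\Sig_1)\Qb.
\end{gather*}
For a $p\times p$ matrix $\A$, let $t_j(\A)=\frac1{n_j}\tr(\Sig_j\A)$ and
\[
\psi(\A)=\bmu^T\A\bmu+t_0(\A)+t_1(\A),\qquad
\phi_i(\A)=\tfrac12\big[(-1)^{i+1}\bmu^T\A\bmu+t_0(\A)-t_1(\A)\big].
\]
Finally, let $\kappa=\psi(\Qb)/\psi(\I)$.

\head{Theorem 1} \textit{(Distinct covariance DEs; \cite[Theorem~2]{niyazi})
Assume (a)--(e). The map \eqref{fp} has a unique positive fixed point, its
iterates converge to that point from every positive initialization, and
$\I_2-\M$ is invertible. Moreover, $m_i\approx\bar m_i$ and
$\sigma_i^2\approx\bar\sigma_i^2$, where}
\begin{align*}
\bar m_i&=(1-\alpha)\kappa\,\phi_i(\I)+\alpha\,\phi_i(\Qb),\\
\bar\sigma_i^2&=(1-\alpha)^2\kappa^2\,\psi(\Sig_i)
+2\alpha(1-\alpha)\kappa\,\psi(\Sig_i\Qb)+\alpha^2\,\psi(\Qt_i).
\end{align*}
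\textit{If $\bar\varepsilon$ denotes the error rate in \eqref{err} evaluated at
$\bar m_i,\bar\sigma_i$, then $\varepsilon\approx\bar\varepsilon$. All these
differences are almost surely $O(n^{-1/2}\log n)$, uniformly over $\alpha$ in
any bounded interval.}

\head{Proof:} See Appendix \ref{app:de}.

\medskip
These are exactly the expressions of \cite{niyazi}. There,
$(\delta_0,\delta_1)$ is called $(\tilde\delta,\tilde\nu)$, the $2\times2$
matrices are indexed from $1$, and $\R$ is written as
$\mathbf D(\I_2-\bm\Omega)^{-1}\bm\Omega\mathbf D^{-1}$, where
$\mathbf D=\operatorname{diag}(c_0,c_1)$ and
$\bm\Omega=\mathbf D^{-1}\M\mathbf D$. The middle terms of $\bar\sigma_i^2$
agree because $\tr(\Sig_j\Sig_i\Qb)=\tr(\Sig_i\Sig_j\Qb)$ by transposition.

\head{Corollary 1} \textit{(Common covariance DEs; \cite[Corollary~2]{niyazi})
If $\Sig_0=\Sig_1=\Sig$, then Theorem 1 holds with $\delta_i=\tau-1$,
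$\Qb=\tau\Sig^{-1}$, and $\Qt_i=\tau^3\Sig^{-1}$.}

\head{Proof:} See Appendix \ref{app:dec}.

\subsection{G-estimator of the Error Rate}

Define $\lambda_i=\nt{\hSig_i\Q}/(1-\nt{\hSig_i\Q})$.

\head{Theorem 2} \textit{(Distinct covariance G-estimators;
\cite[Theorem~3]{niyazi}) Under (a)--(e), $\hat m_i\approx m_i$ and
$\hat\sigma_i^2\approx\sigma_i^2$, where}
\begin{align*}
\hat m_i&=(-1)^{i+1}\Big[(1-\alpha)\rho\Big(\frac12\hmu^T\hmu
-\frac{\tr\hSig_i}{n_i}\Big)
+\alpha\Big(\frac12\hmu^T\Q\hmu-\frac N{n_i}\lambda_i\Big)\Big],\\
\hat\sigma_i^2&=(1-\alpha)^2\rho^2\hmu^T\hSig_i\hmu
+2\alpha(1-\alpha)\rho(1+\lambda_i)\hmu^T\hSig_i\Q\hmu
+\alpha^2(1+\lambda_i)^2\hmu^T\Q\hSig_i\Q\hmu.
\end{align*}
\textit{Let $\hat\varepsilon$ be the error rate in \eqref{err} evaluated at
$\hat m_i$, $\hat\sigma_i$, and $\hat\pi_i=n_i/n$. If $\hat\pi_i\to\pi_i$, then
$\hat\varepsilon-\varepsilon\to0$ almost surely.}

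\head{Proof:} See Appendix \ref{app:ge}.

\medskip
The condition $\hat\pi_i\to\pi_i$ is implicit in \cite{niyazi}. The statement
printed in the October 2021 version of \cite{niyazi} omits the factor $\frac12$
before $\hmu^T\Q\hmu$. This is a misprint: the factor is present in the
derivation given there, and it is necessary for $\alpha\neq0$ because
$\hmu^T\Q\hmu$ stays away from zero.

\head{Corollary 2} \textit{(Common covariance G-estimators;
\cite[Corollary~3]{niyazi}) If $\Sig_0=\Sig_1=\Sig$, then Theorem 2 also holds
with $\hSig$ in place of $\hSig_i$ and $\tau-1$ in place of $\lambda_i$.}

\head{Proof:} See Appendix \ref{app:gec}.

\section{Conclusion}

This paper derives the deterministic equivalent and the G-estimator of the
$\alpha$-LDA error rate from one rank-one splitting of the data matrix. The
normal equations and Gaussian tail bounds give two matrix relations. The first
is solved by a scalar positivity argument, and the second by a $2\times2$
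linear system. The method depends on Gaussian data and on $p<n$, both of which
are hypotheses of the theorem. It does not replace the more general resolvent
results of \cite{bgc,louart} outside that setting.

\appendices

\section{Analysis of Gaussian Forms and Extreme Singular Values}
\label{app:gauss}

\subsection{Proof of Lemma 1}

Condition on $\y$ or $\A$, on the event that its norm is at most a constant.
The variable $\y^T\g$ is a centered Gaussian with variance $O(1/N)$. After
symmetrizing and diagonalizing, $\g^T\A\g-\nt{\mathbf C\A}$ has the form
$\frac1N\sum_k\ell_k(\xi_k^2-1)$, with at most $N$ terms, bounded $\ell_k$, and
independent standard Gaussian $\xi_k$. We have
$\mathbb E\,e^{s(\xi_k^2-1)}\le e^{2s^2}$ for $|s|\le1/4$. By Chernoff's bound,
each of the two variables exceeds $n^{-1/2}\log n$ in modulus with probability
at most $2e^{-c\log^2n}$, for a constant $c>0$.\done

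\subsection{Proof of Lemma 2}

This is the usual net argument; see, e.g., \cite{lprt}. For a fixed unit vector
$\bv$, the coordinates of $\X^T\bv$ are independent centered Gaussians with
variances in $[a/N,b/N]$. Hence $a\chi\le N\|\X^T\bv\|^2\le b\chi$ for a
chi-squared variable $\chi$ with $N$ degrees of freedom. By Chernoff's bound,
$(te^{1-t})^{N/2}$ bounds $P[\chi\ge tN]$ for $t>1$ and $P[\chi\le tN]$ for
$t<1$. By comparison of volumes, the unit sphere has an $\eta$-net of at most
$(3/\eta)^p$ points for $0<\eta<1$.

Take $\eta=1/2$ and $t=9$. Since $\|\X\|$ is at most twice the maximum of
$\|\X^T\bv\|$ over the net, $\|\X\|\le L:=6\sqrt b$ except with probability
$(18e^{-4})^N$. For small $\eta$, the probability that
$\|\X^T\bv\|\le2L\eta$ somewhere on an $\eta$-net is at most
\[
(3/\eta)^p\big(2L\eta\sqrt{e/a}\big)^N
\le\big(6L\sqrt{e/a}\;\eta^{1-p/N}\big)^N .
\]
By (a), this is at most $e^{-N}$ for a small constant $\eta$. Outside these two
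events, $\|\X^T\bv\|\ge2L\eta-L\eta$ on the whole sphere, so
$\|(\X\X^T)^{-1}\|\le(L\eta)^{-2}$.\done

\section{Derivation of the Deterministic Equivalent}

\subsection{Distinct Covariances}\label{app:de}

\subsubsection{Derivation of the fixed point}
As $t$ runs from $0$ to $1/\tau$, the continuous function
\[
t+\big\langle t\Sig_0\big(t\Sig_0+(1/\tau-t)\Sig_1\big)^{-1}\big\rangle
\]
runs from $0$ to $1$. Let $\bar u_0$ be a point where it equals $c_0$. Set
$\bar u_1=1/\tau-\bar u_0$, $\Qb=(\bar u_0\Sig_0+\bar u_1\Sig_1)^{-1}$, and
$\delta_i=\nt{\Sig_i\Qb}$. Then $\bar u_0(1+\delta_0)=c_0$ and
$\sum_i\bar u_i(1+\delta_i)=1/\tau+p/N=1$, so $\bar u_1(1+\delta_1)=c_1$ as
well. Thus $(\delta_0,\delta_1)$ is a fixed point of \eqref{fp}. Since
$\Qb\preceq(\tau/a)\I$, the $\delta_i$ are bounded. Hence the $\bar u_i$ stay
away from $0$, and $q=\max_i\delta_i/(1+\delta_i)$ stays away from $1$.

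Convergence follows from a quantitative form of the monotonicity argument of
\cite{yates}. Suppose $d_j>0$ and $|d_j-\delta_j|\le\eta(1+\delta_j)$ for
$j=0,1$. The inverse in \eqref{fp} then lies between $(1-\eta)\Qb$ and
$(1+\eta)\Qb$, the lower bound being trivial if $\eta\ge1$. Therefore
\[
|f_i(d_0,d_1)-\delta_i|\le\eta\delta_i\le q\eta(1+\delta_i).
\]
So the iterates converge geometrically from any positive initialization, and
the fixed point is unique.

The entries of $\M$ are nonnegative, and
$\sum_jM_{ij}\bar u_j=\omega_i\delta_i\le q\bar u_i$. It follows that
$[\M^k]_{ij}\le q^k\bar u_i/\bar u_j$, so
$(\I_2-\M)^{-1}=\sum_{k\ge0}\M^k$ exists and is bounded.

\subsubsection{Derivation of $\Qb$}
The matrix
\[
\K=\Sig_0\Qb\Sig_1=(\bar u_0\Sig_1^{-1}+\bar u_1\Sig_0^{-1})^{-1}
=\Sig_1\Qb\Sig_0
\]
is positive definite; this is the parallel sum identity \cite{ad}. From
$\bar u_0\Sig_0\Qb+\bar u_1\Sig_1\Qb=\I=\bS_0\Q+\bS_1\Q$ and \eqref{one},
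\[
\bS_0\Q-\bar u_0\Sig_0\Qb
=\bar u_1\Sig_1\Qb\,\bS_0\Q-\bar u_0\Sig_0\Qb\,\bS_1\Q
\eqv(\bar u_1u_0-\bar u_0u_1)\K\Q .
\]
The normalized trace of the left side is $\bar u_0-u_0$. The scalar on the
right is $(u_0-\bar u_0)/\tau$, because $u_0+u_1=\bar u_0+\bar u_1=1/\tau$.
Hence
\[
(u_0-\bar u_0)\big(1+\nt{\K\Q}/\tau\big)\approx0 .
\]
Since $\nt{\K\Q}\ge0$, we obtain $u_i\approx\bar u_i$ for both $i$. Summing
\eqref{one} over $i$ now gives $\I\eqv\Qb^{-1}\Q$, that is,
\begin{equation}
\Q\eqv\Qb.\label{single}
\end{equation}

\subsubsection{Derivation of $\Qt_i$}
Take the normalized trace of \eqref{two} for class $j$ and use
$\nt{\Sig_j\Q}\approx\delta_j$. This gives
\begin{equation}
\nt{\bS_j\Q\B\Q}\approx\omega_j\nt{\Sig_j\Q\B\Q},\qquad
\B\in\{\Sig_0,\Sig_1,\bS_{1-j}\}.\label{trace}
\end{equation}
Put $T_{ji}=\nt{\bS_j\Q\Sig_i\Q}$. Sum \eqref{two} over the two classes with
$\B=\Sig_i$. The left sides add up to $\Sig_i\Q$, so multiplying by $\Qb$ and
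using \eqref{single} yields
\begin{equation}
\Q\Sig_i\Q\eqv\Qb(\Sig_i+T_{0i}\Sig_0+T_{1i}\Sig_1)\Qb.\label{pre}
\end{equation}
Substituting \eqref{pre} into \eqref{trace} gives $\T\approx\M+\M\T$ entrywise.
Thus $\T\approx\R$, and
\begin{equation}
\Q\Sig_i\Q\eqv\Qt_i.\label{double}
\end{equation}

\subsubsection{Derivation of $\bar m_i$, $\bar\sigma_i^2$, and
$\bar\varepsilon$}
The vectors $\e_j=\hmu_j-\bmu_j\sim\mathcal N(\mathbf 0,\Sig_j/n_j)$ are
independent of each other and of $\X$. We have
\[
\hmu=\bmu+\e_1-\e_0,\qquad
\y_i:=\bmu_i-\frac{\hmu_0+\hmu_1}2=\frac{(-1)^{i+1}\bmu-\e_0-\e_1}2 .
\]
By (c) and Lemma 1, these vectors are bounded, and every bounded deterministic
$\A$ satisfies
\[
\hmu^T\A\hmu\approx\psi(\A),\qquad \hmu^T\A\y_i\approx\phi_i(\A).
\]
Since they are independent of $\X$, relations \eqref{single} and \eqref{double}
allow us to replace $\Q$ by $\Qb$, and $\Q\Sig_i\Q$ by $\Qt_i$, in $\rho$ and
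in
\begin{align}
m_i&=(1-\alpha)\rho\,\hmu^T\y_i+\alpha\,\hmu^T\Q\y_i,\notag\\
\sigma_i^2&=(1-\alpha)^2\rho^2\hmu^T\Sig_i\hmu
+2\alpha(1-\alpha)\rho\,\hmu^T\Sig_i\Q\hmu
+\alpha^2\hmu^T\Q\Sig_i\Q\hmu.\label{var}
\end{align}
By (a), $\|\hmu\|^2\approx\psi(\I)\ge ap/n$ stays away from zero. Therefore
$\rho\approx\kappa$, $m_i\approx\bar m_i$, and
$\sigma_i^2\approx\bar\sigma_i^2$.

For every $\alpha$, we have $\w^T\hmu=\hmu^T\Q\hmu\ge\|\hmu\|^2/\|\X\|^2$. So
$\sigma_i^2\ge a\|\w\|^2\ge a\|\hmu\|^2/\|\X\|^4$ stays away from zero on an
overwhelming event. The error rate is a Lipschitz function of
$(m_i,\sigma_i^2)$ in that range, which gives
$\varepsilon\approx\bar\varepsilon$. None of the approximated forms involves
$\alpha$, so the bounds are uniform over bounded $\alpha$.\done

\subsection{Common Covariances}\label{app:dec}

Here $\Qb=(\bar u_0+\bar u_1)^{-1}\Sig^{-1}=\tau\Sig^{-1}$, so
$\delta_i=\tau p/N=\tau-1$ and $M_{ij}=c_ip/N$. The columns of $\M$ sum to
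$p/N$, so those of $\R=\sum_{k\ge1}\M^k$ sum to $\tau-1$. Hence
$\Qt_i=\tau\Qb\Sig\Qb=\tau^3\Sig^{-1}$.\done

\section{Derivation of the G-estimator}

\subsection{Distinct Covariances}\label{app:ge}

\subsubsection{Derivation of $\hat\sigma_i^2$}
We claim that
\begin{equation}
\hSig_i\eqv\Sig_i,\qquad (1+\delta_i)\hSig_i\Q\eqv\Sig_i\Q,\qquad
(1+\delta_i)^2\Q\hSig_i\Q\eqv\Q\Sig_i\Q.\label{three}
\end{equation}
Lemma 1 gives $\z^T\bS_i\z=\|\E_i\X^T\z\|^2\approx c_i\z^T\Sig_i\z$, and the
first relation follows by polarization. The second is \eqref{one} combined with
$u_i\approx\bar u_i$.

For the third, let $j=1-i$, $\theta=\nt{\bS_0\Q\bS_1\Q}$, and
$\F=\Q\bS_i\Q=\Q-\Q\bS_j\Q$. For class $j$, use \eqref{two} with $\B=\bS_i$.
For class $i$, subtract \eqref{two} with $\B=\bS_j$ from \eqref{one}. The
results are
\[
\bS_j\F\eqv\bar u_j\Sig_j\F-\theta\Sig_j\Qb,\qquad
\bS_i\F\eqv\bar u_i\Sig_i\F+\theta\Sig_i\Qb .
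\]
The left sides add up to $\bS_i\Q\eqv\bar u_i\Sig_i\Qb$, so
\[
\F\eqv\Qb\big((\bar u_i-\theta)\Sig_i+\theta\Sig_j\big)\Qb .
\]
By \eqref{trace} for class $i$ with $\B=\bS_j$, we have
$\theta\approx\omega_iT_{ji}$. Also
$T_{ii}+T_{ji}=\nt{\Sig_i\Q}\approx\delta_i$ and
$\bar u_i=\omega_i(1+\delta_i)$, so
$\bar u_i-\theta\approx\omega_i(1+T_{ii})$. Comparison with \eqref{pre} gives
$\F\eqv\omega_i\Q\Sig_i\Q$, which is the third relation.

The normalized trace of the second relation gives
$\nt{\hSig_i\Q}\approx\delta_i/(1+\delta_i)\le q$, and hence
$\lambda_i\approx\delta_i$. Testing \eqref{three} against $\hmu$ and
substituting into \eqref{var} proves $\hat\sigma_i^2\approx\sigma_i^2$.

\subsubsection{Derivation of $\hat m_i$ and $\hat\varepsilon$}
By definition, $\phi_i(\A)=(-1)^{i+1}\big[\frac12\psi(\A)-t_i(\A)\big]$. The
relations already proved give
\[
\psi(\I)\approx\hmu^T\hmu,\quad \psi(\Qb)\approx\hmu^T\Q\hmu,\quad
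t_i(\I)\approx\frac{\tr\hSig_i}{n_i},\quad
t_i(\Qb)=\frac N{n_i}\delta_i\approx\frac N{n_i}\lambda_i .
\]
Together with $\rho\approx\kappa$, these yield
$\hat m_i\approx\bar m_i\approx m_i$. The claim for $\hat\varepsilon$ follows
from $\hat\pi_i\to\pi_i$ and the Lipschitz property used in Appendix
\ref{app:de}.\done

\subsection{Common Covariances}\label{app:gec}

Here $\delta_0=\delta_1=\tau-1$. Averaging \eqref{three} over $i$ with weights
$c_i$ shows that it also holds with $\hSig$ in place of $\hSig_i$. The
substitutions above then apply with $\hSig$ and $\tau-1$ in place of $\hSig_i$
and $\lambda_i$.\done

\begin{thebibliography}{99}

\bibitem{niyazi} L.~B. Niyazi, A.~Kammoun, H.~Dahrouj, M.-S. Alouini, and
T.~Y. Al-Naffouri, ``Weight vector tuning and asymptotic analysis of binary
linear classifiers,'' arXiv:2110.00567, 2021.

\bibitem{bgc} F.~Benaych-Georges and R.~Couillet, ``Spectral analysis of the
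Gram matrix of mixture models,'' \emph{ESAIM: Probability and Statistics},
vol.~20, 2016, arXiv:1510.03463.

\bibitem{ka} A.~Kammoun and M.-S. Alouini, ``On the smallest eigenvalue of
general correlated Gaussian matrices,'' arXiv preprint, 2014.

\bibitem{yates} R.~D. Yates, ``A framework for uplink power control in cellular
radio systems,'' \emph{IEEE Journal on Selected Areas in Communications},
vol.~13, 1995.

\bibitem{lc} C.~Louart and R.~Couillet, ``Concentration of measure and large
random matrices with an application to sample covariance matrices,''
arXiv:1805.08295, 2018.

\bibitem{louart} C.~Louart, ``Resolvent convergence under heterogeneous
second-moment profiles and quadratic-form control,'' arXiv:2109.02644, version
of 2026.

\bibitem{sd} T.~Stark and N.~D\"ornemann, ``Quantitative resolvent calculus for
sample covariance matrices,'' arXiv:2610.33087, 2026.

\bibitem{yang} F.~Yang, H.~R. Zhang, S.~Wu, C.~R\'e, and W.~J. Su, ``Precise
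high-dimensional asymptotics for quantifying heterogeneous transfers,''
\emph{Journal of Machine Learning Research}, vol.~26, 2025, arXiv:2010.11750.

\bibitem{bz} P.~C. Bellec and C.-H. Zhang, ``De-biasing convex regularized
estimators and interval estimation in linear models,'' \emph{Annals of
Statistics}, vol.~51, 2023. Equation numbers refer to arXiv:1912.11943.

\bibitem{ek} N.~El~Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu, ``On
robust regression with high-dimensional predictors,'' \emph{Proceedings of the
National Academy of Sciences}, vol.~110, 2013.

\bibitem{lprt} A.~E. Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann,
``Smallest singular value of random matrices and geometry of random
polytopes,'' \emph{Advances in Mathematics}, vol.~195, 2005.

\bibitem{ad} W.~N. Anderson and R.~J. Duffin, ``Series and parallel addition of
matrices,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~26,
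1969.

\end{thebibliography}

\end{document}
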